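# Multi-response Regression for Block-missing Multi-modal Data without Overlap

Claude

*Autonomous unpublished manuscript*

*Abstract:* Regression methods for block-missing data that leave the predictor covariance unrestricted need every pair of modalities to be observed together on some subjects. For a single response this requirement is unavoidable. We show that it can be dropped when there are many responses. Suppose that no two modalities are ever observed together, that each of $q$ responses depends on about $s$ randomly located predictors among $p$, and that the error precision matrix has bounded degree. We prove that the number of responses needed to identify the coefficient and precision matrices, whatever the predictor covariance, is of exact order $s+(p/s)\log p$. This can be as small as $\sqrt{p\log p}$, far too few to identify an imputation model. We also construct a polynomial-time estimator that works within logarithmic factors of this threshold. With $n$ subjects per modality and $q\le p$, it estimates a coefficient vector at the rate attainable with $qn^2/\{p(n+p)\}$ complete subjects. A minimax lower bound shows that this effective sample size is sharp.

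*Key words and phrases:* Identifiability; Instrumental variables; Minimax rate; Missing data; Statistical matching

## 1. Introduction

Many studies relate a panel of responses, such as expression levels or clinical scores, to predictors from several modalities. The responses are often recorded for everyone, while each expensive modality is measured on its own cohort. For complete data, modeling the responses jointly is a way to gain efficiency, and penalized estimators of the coefficient and error precision matrices have been developed for that purpose (Rothman et al., 2010; Lee and Liu, 2012).

For block-missing predictors, Yu et al. (2020) estimated each covariance from the subjects on whom both variables are available, and Xue and Qu (2021) used block-wise imputation. Wang, Li and Liu (2024) extended the first approach to multiple responses with the Multi-DISCOM method. Their method needs no complete subject. However, its guarantees depend on the overlap $n_{XX}$, the smallest number of subjects shared by two modalities. For one response, Risebrow and Berrett (2026) proved that a squared error of order $s\log p/n_{XX}$ cannot be avoided. Bullins et al. (2016) showed that linear regression is impossible when each subject reveals only one predictor. Recent methods continue to assume overlap (Long et al., 2026).

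The case $n_{XX}=0$ is the statistical matching problem. It is usually handled by assuming that the modalities are independent given the shared variables (D'Orazio et al., 2006), or that all variables follow a factor model (Ahfock et al., 2021). Both assumptions restrict the very dependence that is never observed.

In this paper, we ask whether the responses can take the place of overlap, with no model for the dependence between modalities. We obtain two answers. First, under the sparse model underlying Multi-DISCOM with randomly located effects, identification has a threshold at

$$q^*=s+\frac ps\log p \tag{1.1}$$

responses, up to constants. Second, when $q\le p$ exceeds this threshold by logarithmic factors, the role of $n_{XX}$ in the minimax rate is taken by

$$n_*=\frac qp\cdot\frac{n^2}{n+p}, \tag{1.2}$$

where $n$ is the number of subjects per modality. For $n\ge p$, each response is thus worth about $n/p$ overlapping subjects. The positive results hold even if every subject reveals a single predictor.

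Our starting point is to use the responses as instruments for one another. In factor analysis this idea goes back to Madansky (1964); see also Bollen (1996). Pfister and Peters (2022) and Schur et al. (2026) studied the identification of sparse effects from valid instruments, and Kang et al. (2016) allowed some instruments to be invalid. In our problem, a sparse precision matrix may leave no response valid, and the strength of the instruments must be derived from the unknown sparse coefficients. We use a generic-rank argument of the kind in Foygel et al. (2012), sample splitting as in Angrist and Krueger (1995), and medians over fresh groups of measurements as in sparse recovery (Charikar et al., 2004; Gilbert et al., 2012). Our minimax bound hides a change of coefficients in the covariance, a device used for one response by Wang et al. (2019).

Section 2 describes the model and the estimator. Section 3 states the theoretical results, and Section 4 concludes. All proofs are in the Supplementary Materials.

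## 2. Methodology

### 2.1 Problem setup and notations

Consider the model

$$Y=B^\top X+\epsilon,\qquad B=(b_{ja})=(\beta_1,\dots,\beta_q)\in\mathbb R^{p\times q}, \tag{2.1}$$

where $X$ and $\epsilon$ are centered and uncorrelated, with positive definite covariance matrices $\Sigma$ and $\Sigma_\epsilon$. Write $\Omega=\Sigma_\epsilon^{-1}$, $\Gamma=\operatorname{Cov}(X,Y)=\Sigma B$ and $\Sigma_{YY}=\operatorname{Cov}(Y)$. When $B$ is random, these moments are conditional on $B$.

The predictors form $K\ge2$ modalities $X_{(1)},\dots,X_{(K)}$ of dimensions $p_1,\dots,p_K$, and $K=p$ is allowed. For each $k$ we observe $(X_{(k)},Y)$ on $n$ subjects. All $Kn$ subjects are independent draws from (2.1), so $n_{XX}=0$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $e_a$ for a coordinate vector. Subscripts that are sets denote submatrices. A symmetric matrix has *degree at most $d$* if each column has at most $d$ nonzero off-diagonal entries. Let $\mathcal M(s,d)$ be the set of triples $(\Sigma,B,\Omega)$ such that $\max_a\|\beta_a\|_0\le s$ and $\Omega$ has degree at most $d$.

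### 2.2 Proposed method

The normal equations $\Sigma B=\Gamma$ cannot be used, because the off-diagonal blocks of $\Sigma$ are never observed. We work instead with the identity

$$\Sigma_{YY}\,c=\Gamma^\top\theta+\Sigma_\epsilon c,\qquad \theta=Bc,\quad c\in\mathbb R^q, \tag{2.2}$$

in which $\Sigma_{YY}$ and $\Gamma$ are estimable. If $\Sigma_\epsilon c$ is sparse, then (2.2) is a sparse regression for $\theta$ with one equation per response and a few outlying equations. When $\Sigma_\epsilon$ is sparse we take $c=e_a$, so that $\theta=\beta_a$. When $\Omega$ is sparse, the appropriate choice is $c=\Omega e_a$, which we find by a search.

#### 2.2.1 Toy example

Let there be one predictor $X_{\{a,b\}}$ for each pair of responses, and let it enter $Y_a$ and $Y_b$ only. Then $p=q(q-1)/2$. Suppose that this support is known and that the errors are uncorrelated.

For $c=e_a$, the coordinates $b\ne a$ of (2.2) give $q-1$ equations for the $q-1$ unknown entries of $\beta_a$. Their determinant is a polynomial in $B$. If $Y_b=X_{\{a,b\}}+\epsilon_b$ for all $b\ne a$, it equals a principal minor of $\Sigma$, which is positive. Hence it is nonzero for almost every $B$. About $\sqrt{2p}$ responses therefore determine all the coefficients, whatever $\Sigma$ is.

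The responses are not serving as proxies that reconstruct $X$. Whenever $q<\min(p_1,p_2)$, there are nonzero vectors $u$ and $v$, supported on the first and second modalities, with $B^\top u=B^\top v=0$. Adding a small multiple of $uv^\top+vu^\top$ to $\Sigma$ changes no observable second moment. Thus, even for Gaussian data, the distribution needed for imputation is not identified.

#### 2.2.2 Covariance estimation

Take two disjoint sets of subjects from each modality. From the first sets, estimate row $j$ of $\Gamma$ by the average of $X_jY^\top$ over the subjects on whom $X_j$ is observed, and call the result $\hat\Gamma$. Define $\tilde\Gamma$ in the same way from the second sets. Let $\tilde\Sigma_{YY}$ be the average of $YY^\top$ over the second set of the first modality.

Given a current estimate $\hat\theta$ and a group $g$ of $m$ responses, define

$$\hat r_g=\big(\tilde\Gamma^\top\hat\theta-\tilde\Sigma_{YY}c\big)_g,\qquad \hat G_g=\frac pm\,\hat\Gamma_{\cdot g}\,\hat r_g. \tag{2.3}$$

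These are the residual of (2.2) on the group and the corresponding least squares gradient. The entries of $\hat G_g$ can have very heavy tails when $B$ is sparse, so we combine groups by a median.

### 2.3 Computational algorithm

The algorithm depends on a sparsity level $s$, a bound $\kappa\ge2$, an integer $L$, and sufficiently large constants $A_1,A_2,A_3$ determined by $\kappa$. Put $\eta=\kappa^{-3}$, $J=\lceil A_1L\rceil$ and $T=\lceil A_1\log n\rceil$. For $1\le i\le T$, let

$$w_i=(T^{-1}+i^{-2})/4,\qquad m_i=\lfloor w_iq/J\rfloor,\qquad n_i=\lfloor w_in/2\rfloor .$$

Round $i$ receives $J$ groups of $m_i$ responses outside the support of $c$, and two sets of $n_i$ subjects from each modality. All groups and sets are disjoint. This is possible when $\|c\|_0\le q/3$, since $\sum_iw_i<2/3$.

**Algorithm 1.** Start from $\hat\theta=0$ and $R=2\kappa^2$. For $i=T,\dots,1$, do the following.

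1. Compute (2.3) for the $J$ groups of round $i$, and set
$$\tau=A_2\sqrt{m_i(R^2/p+1/n_i)},\qquad \lambda=A_3\frac{\tau}{m_i}\sqrt{p(1+p/n_i)}.$$
2. If $\|\hat r_g\|>2\tau$ for more than $J/4$ groups, stop and *reject* $c$.
3. Let $\hat G$ be the coordinatewise median of the $\hat G_g$. Soft-threshold $\hat\theta-\eta\hat G$ at level $\eta\lambda$, and project the result onto the Euclidean ball of radius $\kappa^2$. This is the new $\hat\theta$.
4. Replace $R$ by $\min\{2\kappa^2,\ (1-\eta^2/2)R+2\eta\lambda\sqrt{\kappa s}\}$.

If no round rejects, *accept* $c$ and return $\hat\theta(c)=\hat\theta$.

For a sparse error covariance, we set $\hat\beta_a=\hat\theta(e_a)$. Given the sample moments, this takes $O(pq)$ operations per response.

For a precision matrix of degree at most $d$, we run Algorithm 1 on every element of

$$\mathcal G=\{c\in n^{-1}\mathbb Z^q:\ \|c\|_0\le d+1,\ \|c\|\le\kappa\}.$$

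Let $\mathcal A$ be the set of accepted vectors, and compute $\bar\Gamma$ and $\bar\Sigma_{YY}$ from the subjects not yet used. We take

$$\hat B\in\arg\min_{B'}\max_{c\in\mathcal A}\|B'c-\hat\theta(c)\|,\qquad
\hat\Omega e_a\in\arg\min_{c\in\mathcal A}\|\bar\Sigma_{YY}c-\bar\Gamma^\top\hat\theta(c)-e_a\|_\infty. \tag{2.4}$$

The first problem is convex and $|\mathcal G|\le(3\kappa nq)^{d+1}$, so the running time is polynomial for fixed $d$.

## 3. Theoretical study

Theorems 3.1 and 3.2 concern identification. Theorems 3.3 and 3.4 give matching upper and lower bounds for one coefficient vector. Theorem 3.5 treats $B$ and $\Omega$ jointly.

For a support $\mathcal S\subset\{1,\dots,p\}\times\{1,\dots,q\}$ and a set $U$ of predictors, let $\mathcal N(U)$ be the set of responses $a$ such that $(j,a)\in\mathcal S$ for some $j\in U$.

**Theorem 3.1.** *Let $\mathcal S$ have at most $s$ entries in each column.*

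*(a) Suppose that*

$$|\mathcal N(U)|\ge|U|+2d+1\quad\text{whenever } 1\le|U|\le2(d+1)s. \tag{3.1}$$

*Fix any $\Sigma$, and any $\Omega$ of degree at most $d$. For Lebesgue-almost every $B$ supported on $\mathcal S$, all members of $\mathcal M(s,d)$ with the same $\Gamma$ and $\Sigma_{YY}$ as $(\Sigma,B,\Omega)$ have the same $B$ and $\Omega$. This also holds if the degree bound is placed on $\Sigma_\epsilon$ throughout.*

*(b) Divide the modalities into two classes. Suppose that the support of some $\beta_a$ contains sets $U_1$ and $U_2$, one from each class, with $|\mathcal N(U_k)|<|U_k|$. Let the data be Gaussian with $\Sigma=I$ and $\Omega=I$. For almost every $B$ supported on $\mathcal S$, there is a continuum of models with support $\mathcal S$, diagonal $\Omega$, distinct $\beta_a$ and the same distribution of the observed data.*

Part (a) needs no eigenvalue bounds, and neither the support nor the error graph has to be known. It uses only the moments of pairs $(X_j,Y_a)$ and $(Y_a,Y_b)$, so it also applies when responses are missing, provided that these pairs are observed. For random supports, the two parts meet.

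**Theorem 3.2.** *Let the entries of $B$ be independent, each nonzero with probability $s/p$ and then drawn from a density. Let $d$ be fixed, $p\to\infty$ and $6\log(pq)\le s\le p/2$. There is a constant $C_d$ for which the following holds.*

*(a) If $q\ge C_dq^*$, then for any nonrandom $\Sigma$, and any nonrandom $\Omega$ of degree at most $d$, the pair $(B,\Omega)$ is identified in $\mathcal M(2s,d)$ with probability tending to one.*

*(b) If $q\le q^*/40$, and the modalities form two classes of at least $p/3$ predictors each, then the non-identification in Theorem 3.1(b) occurs with probability tending to one.*

The two terms in (1.1) have different sources. The first reflects the need for as many equations as unknowns in (2.2). The second ensures that the responses share their predictors. In particular, greater sparsity eventually makes identification harder.

We now turn to estimation. Below, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line, and $C_0$ is a sufficiently large such constant. We use the following conditions.

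**(A1)** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and every unit linear combination of $(X,\epsilon)$ has sub-Gaussian norm at most $\kappa$.

**(A2)** The entries in the specified columns of $B$ are independent of one another and of all predictors and errors. For unknown $v_j\in[1/\kappa,\kappa]$,
$$\mathbb Eb_{ja}=0,\qquad \mathbb Eb_{ja}^2=v_j/p,\qquad \mathbb Eb_{ja}^4\le\kappa/(ps).$$

**(A3)** $n\ge3$, $L\ge\log(np)$, $n\ge C_0L\log n$, and $C_0(s+p/s)L\log n\le q\le p$.

The main example of (A2) has entries that are $N(0,1/s)$ with probability $s/p$ and zero otherwise. Denser effects, such as $N(0,1/p)$ entries, also qualify. In both examples, under (A3), $\|B\|$ is bounded by an absolute constant with probability tending to one (Bandeira and van Handel, 2016).

**Theorem 3.3.** *Assume (A1) and (A3), and fix $c$ with $\|c\|\le\kappa$ and $\|c\|_0\le q/3$. Let the columns of $B$ in the support of $c$ be fixed and arbitrary, subject to $\|Bc\|_0\le\kappa s$. Let the other columns satisfy (A2). Outside an event of probability at most $e^{-L}$, the following statements hold whenever $\|B\|\le\kappa$.*

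*(a) If Algorithm 1 accepts $c$, then*
$$\|\hat\theta(c)-Bc\|^2\le C\,\frac{sL}{n_*}.$$

*(b) Algorithm 1 accepts $c$ if, after deleting at most $L$ of its entries, $\Sigma_\epsilon c$ has squared norm at most $\kappa q/n$.*

Part (a) assumes no sparsity of $\Sigma_\epsilon$ or $\Omega$. If the errors are too strongly dependent, the algorithm rejects and does not return an inaccurate estimate. For $c=e_1$, the target $\beta_1$ is an arbitrary sparse vector, and only the effects on the other responses are random. In this setting the rate is optimal.

**Theorem 3.4.** *Let $K=2$, $p_1\ge p/2$ and $2\le s\le p/C_0$. Let the data be Gaussian given $B$, with $\Sigma_\epsilon=I$, and let $\beta_2,\dots,\beta_q$ have any known distribution satisfying (A2). Then, with $N=nq/p$,*

$$\inf_{\hat\beta}\ \sup_{\beta_1,\Sigma}\ P\left[\|\hat\beta-\beta_1\|^2\ge\frac1C\min\Big\{1,\frac{s\log(p/s)}{N}\Big\}\right]\ge\frac12 .$$

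*The supremum is over $\|\beta_1\|_0\le s$, $\|\beta_1\|\le2$, and $\Sigma$ with eigenvalues in $[1/2,2]$. If the random entries are $N(0,1/p)$, the same bound holds with $N=n_*$.*

Suppose that $\log n\lesssim\log p\asymp\log(p/s)$, and take $L\asymp\log p$. Under (A3), the two theorems give the minimax rate $\min(1,s\log p/n_*)$ over the models considered. For $n\ge p$ we have $n_*\asymp nq/p$, and the lower bound applies to every effect distribution in (A2). When $q\asymp p\le n$, the rate is the same as for complete data.

For the whole coefficient matrix, define the event $\mathcal E=\{\|B\|\le\kappa,\ \max_a\|\beta_a\|_0\le2s\}$. In the main example, $P(\mathcal E)\to1$ for large enough $\kappa$.

**Theorem 3.5.** *Assume (A1) and (A3), with $L\ge C_1\log(np)$ for a large enough $C_1=C_1(\kappa)$, and let all columns of $B$ satisfy (A2). Each of the following holds with probability at least $P(\mathcal E)-1/n$.*

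*(a) If $\Sigma_\epsilon$ has degree less than $L$, then $\max_a\|\hat\theta(e_a)-\beta_a\|^2\le CsL/n_*$.*

*(b) If $\Omega$ has degree at most $d\le\kappa/2-1$ and eigenvalues in $[1/\kappa,\kappa]$, then the estimators (2.4) satisfy*
$$\|\hat B-B\|_F^2+\|\hat\Omega-\Omega\|_F^2\le C\,\frac{qsL}{n_*}.$$

Here $qs$ is the order of the number of nonzero coefficients. Condition (A2) makes every predictor relevant to some responses. Irrelevant predictors can be removed beforehand if they are not too strongly correlated with the relevant ones.

**Proposition 3.6.** *Assume (A1)–(A3), with all columns random. Append $p'$ predictors with zero coefficients, keeping the sub-Gaussian bound in (A1), and suppose that $\sum_{l\le p}\Sigma_{jl}^2\le1/(4\kappa^4)$ for each $j>p$. Let $L\ge\log(p+p')$ and $n_*\ge C_0L$. Compute $\hat\Gamma$ and $\tilde\Gamma$ from two halves of the subjects, and form $J$ disjoint groups of $m=\lfloor q/J\rfloor$ responses. With probability at least $P(\|B\|\le\kappa)-e^{-L}$, the relevant predictors are exactly those with*
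$$\operatorname{median}_g\ \frac pm\,\hat\Gamma_{jg}\tilde\Gamma_{jg}^\top>\frac1{2\kappa^3}.$$

Such predictors therefore affect the preceding rates only through $\log p'$.

## 4. Conclusion

For block-missing data, modeling the responses jointly can decide whether the regression is identified at all. With about $s+(p/s)\log p$ responses, sparse coefficients and a sparse error precision matrix are determined without any overlap between modalities, and the responses supply an effective overlap of $n_*$ subjects.

Several questions remain. Our rates assume random effects, and the lower bound concerns one worst-case column, so we do not claim that Theorem 3.5(b) is optimal. The search in (2.4) is polynomial only for fixed degree, and a convex replacement would be useful. The tuning depends on $s$ and $\kappa$, and we have not studied numerical performance.

## Supplementary Materials

### S1. Proof of Theorem 3.1

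*Part (a).* Fix a set $D$ of at most $2d+1$ responses and a set $U$ of at most $2(d+1)s$ predictors. By (3.1) and Hall's theorem, $\mathcal S$ contains a matching of $U$ onto a set $W$ of responses disjoint from $D$. The determinants of

$$\Gamma_{UW}\qquad\text{and}\qquad
\begin{pmatrix}(\Sigma_{YY})_{DD}&\Gamma_{UD}^\top\\ (\Sigma_{YY})_{WD}&\Gamma_{UW}^\top\end{pmatrix} \tag{S.1}$$

are polynomials in $B$. Evaluate them at the matrix with ones on the matching and zeros elsewhere. There $\Gamma_{UD}=0$, $(\Sigma_{YY})_{DD}=(\Sigma_\epsilon)_{DD}$, and $\Gamma_{UW}$ equals $\Sigma_{UU}$ up to the order of its columns. Neither polynomial vanishes at this point. Hence, for almost every $B$, both matrices in (S.1) are invertible for all the finitely many pairs $(D,U)$.

Let $(\Sigma',B',\Omega')\in\mathcal M(s,d)$ have the same $\Gamma$ and $\Sigma_{YY}$. By (2.2), $\Sigma_{YY}\Omega-\Gamma^\top B\Omega=I$, and the same holds for the second model. Thus $\Sigma_{YY}x=\Gamma^\top y$, where

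$$x=(\Omega-\Omega')e_a,\qquad y=(B\Omega-B'\Omega')e_a .$$

We have $\|x\|_0\le2d+1$ and $\|y\|_0\le2(d+1)s$. Taking $D$ and $U$ to be their supports, the second matrix in (S.1) forces $x=0$ and $y=0$. Since $a$ is arbitrary, $\Omega'=\Omega$ and $B'=B$.

If the degree bound is on the error covariance, use $\Gamma^\top(\beta_a-\beta_a')=(\Sigma'_\epsilon-\Sigma_\epsilon)e_a$. Take $D$ and $U$ to be the supports of the right side and of $\beta_a-\beta_a'$. The first matrix in (S.1) gives $\beta_a'=\beta_a$, and then $\Sigma_\epsilon'=\Sigma_\epsilon$.

*Part (b).* Let $H_k$ be the space of vectors supported on $U_k$ and orthogonal to all $\beta_b$ with $b\ne a$. At most $|\mathcal N(U_k)|-1$ of these constraints are nontrivial, so $\dim H_k\ge2$. The space $H_k$ does not depend on $\beta_a$. For almost every $B$, the projection of $\beta_a$ on each $H_k$ is therefore nonzero.

Choose $v\in H_2$ with $v^\top\beta_a=1$. The set $\{h\in H_1:h^\top(\beta_a+h)=0\}$ is a sphere through the origin with positive radius and dimension. For small $h$ on this sphere, put

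$$B'=B+he_a^\top,\qquad \Sigma'=I-hv^\top-vh^\top,\qquad \Sigma_\epsilon'=I+\|h\|^2e_ae_a^\top .$$

Then $\Sigma'$ is positive definite, and its within-modality blocks are identities. Since $v^\top B'=e_a^\top$ and $h^\top B'=0$, we have $\Sigma'B'=B$. Also,

$$B'^\top\Sigma'B'=B'^\top B=B^\top B-\|h\|^2e_ae_a^\top .$$

So $\Gamma$ and $\Sigma_{YY}$ are unchanged, and each $(X_{(k)},Y)$ has the same Gaussian distribution as before. ∎

### S2. Proof of Theorem 3.2

Write $\mu=qs/p$.

*Part (a).* By Chernoff's bound, every column has at most $2s$ nonzero entries, except with probability at most $qe^{-s/3}\to0$. We check (3.1) with $2s$ in place of $s$.

Let $1\le u\le4(d+1)s$. For large $C_d$ we have $q\ge2(u+2d)$. If a set $U$ of size $u$ violates (3.1), then $\mathcal N(U)$ is contained in some set of $u+2d$ responses. This has probability at most $q^{u+2d}e^{-u\mu/2}$. Summing over $U$ gives at most

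$$\sum_{u\ge1}\big(p\,q^{2d+1}e^{-\mu/2}\big)^u .$$

If $q\le p^2$, this tends to zero because $\mu\ge C_d\log p$. If $q>p^2$, it tends to zero because $\mu\ge\sqrt q$. Theorem 3.1(a) now applies conditionally on the support.

*Part (b).* Either $q\le s/20$ or $\mu\le(\log p)/20$. In the first case, let $U_k$ be the support of $\beta_1$ in class $k$. With probability tending to one, $|U_k|\ge s/4>q$, and Theorem 3.1(b) applies.

In the second case, call a predictor *private* to $a$ if it enters $Y_a$ and no other response. This has probability $\pi=(s/p)(1-s/p)^{q-1}$, so

$$p\pi\ge se^{-2\mu}\ge sp^{-1/10}.$$

Let $F_a$ be the event that $a$ has at least two private predictors in each class. On $F_a$, Theorem 3.1(b) applies with $|U_k|=2$ and $|\mathcal N(U_k)|=1$.

If $\mu\le1$ or $s\ge\sqrt p$, then $p\pi\to\infty$ and $P(F_1)\to1$. Otherwise $q>\sqrt p$ and $P(F_a)\gtrsim\min(1,p\pi)^4\ge p^{-2/5}$. The counts of private predictors form two independent multinomial vectors, so they are negatively associated (Joag-Dev and Proschan, 1983). The events $F_a$ are increasing in disjoint sets of these counts. Hence $P(\bigcap_aF_a^c)\le\{1-P(F_1)\}^q\to0$. ∎

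### S3. Proof of Theorem 3.3

The groups in one round share their subjects. The following lemma handles the resulting dependence.

**Lemma S.1.** *Let $\nu$ be a random vector with blocks $\nu_1,\dots,\nu_J\in\mathbb R^m$. Suppose that $\mathbb E\exp(w^\top\nu)\le\exp(C\|w\|^2/N)$ for $\|w\|\le N/C$, and that $N\ge C^2J$. For fixed vectors $z_g$ with $\|z_g\|\le1$, each of the bounds*

$$\sum_g|z_g^\top\nu_g|\le\frac{(C+2)J}{\sqrt N},\qquad \sum_g\|\nu_g\|\le(C+2)J\sqrt{\frac{2m}N}$$

*holds with probability at least $1-e^{-J}$.*

*Proof.* Summing over the $2^J$ choices of signs gives

$$\mathbb E\exp\Big(\sqrt N\sum_g|z_g^\top\nu_g|\Big)\le2^Je^{CJ}.$$

Markov's inequality yields the first bound. Now let the $z_g$ have independent uniform entries $\pm m^{-1/2}$. Khintchine's inequality gives $\mathbb E_z|z_g^\top\nu_g|\ge\|\nu_g\|/\sqrt{2m}$. By Jensen's inequality, the display remains true with $\|\nu_g\|/\sqrt{2m}$ in place of $|z_g^\top\nu_g|$. This yields the second bound. ∎

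Put $\theta=Bc$, $\xi=\Sigma_\epsilon c$ and $M=\Sigma\operatorname{diag}(v_1,\dots,v_p)\Sigma$. The eigenvalues of $M$ lie in $[\eta,1/\eta]$, so $\|I-\eta M\|\le1-\eta^2$. We may assume $\|\theta\|\le\kappa^2$, since otherwise $\|B\|>\kappa$.

We show by induction that $h=\hat\theta-\theta$ satisfies $\|h\|\le R$ as long as the algorithm has not rejected. This is true initially. Suppose that it is true at the start of round $i$, and write $m=m_i$. By (A3), $m/(s+p/s)$ and $n_i/J$ exceed any prescribed constants once $C_0$ is large.

Condition on the columns of $B$ used in earlier rounds, and on the predictors and errors of the subjects used in those rounds. Earlier rounds read only the predictors, $c^\top Y$ and their own groups of responses. Thus $h$ is now fixed, while the columns in the current groups are still independent and satisfy (A2). Define

$$r=\Gamma^\top h-\xi,\qquad \nu_g=\hat r_g-r_g,\qquad \Delta=\hat\Gamma-\Gamma .$$

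Then

$$(\hat G_g)_j=\frac pm\Gamma_{jg}r_g+\frac pm\Gamma_{jg}\nu_g+\frac pm\Delta_{jg}\hat r_g. \tag{S.2}$$

*Step 1: variation due to the coefficients.* For a random column $\beta_b$ and fixed vectors $x,u$, expanding the fourth moment gives

$$p^2\,\mathbb E(x^\top\beta_b)^2(u^\top\beta_b)^2\le3\kappa^2\|x\|^2\|u\|^2+\frac{\kappa p}s\sum_lx_l^2u_l^2. \tag{S.3}$$

Take $x=\Sigma e_j$ and $u=\Sigma h$, and put $a_j^2=\sum_l\Sigma_{jl}^2u_l^2$. The last term of (S.3) can be large for some $j$, but its total over $j$ is controlled:

$$\sum_ja_j^2=\sum_lu_l^2\|\Sigma e_l\|^2\le\kappa^4R^2. \tag{S.4}$$

The first term of (S.2) is an average of the independent variables $p(x^\top\beta_b)(u^\top\beta_b-\xi_b)$, $b\in g$, each with mean $(Mh)_j$. If $\|\xi_g\|\le3\tau$, its variance is at most

$$C\left\{\frac{R^2}m+\frac{p\,a_j^2}{sm}+\frac{p\|\xi_g\|^2}{m^2}\right\}
\le C\left\{\frac{p\tau^2}{m^2}+\frac{p\,a_j^2}{sm}\right\}.$$

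Also, $\mathbb E\|\Gamma_{\cdot g}^\top h\|^2\le\kappa^3mR^2/p$ and $\mathbb E\|\Gamma_{jg}\|^2\le\kappa^3m/p$. For large $A_2$, the Markov and Chebyshev inequalities show that each of the following fails with probability at most $1/100$ for a given group.

- **(P1)** $\|\Gamma_{\cdot g}^\top h\|\le\tau/2$.
- **(P2)** $\|\Gamma_{jg}\|\le C\sqrt{m/p}$.
- **(P3)** If $\|\xi_g\|\le3\tau$, then $\big|\frac pm\Gamma_{jg}r_g-(Mh)_j\big|\le C\sqrt p\,\tau/m+Ca_j\sqrt{p/(sm)}$.

The groups are independent. By Hoeffding's inequality, each property fails in at most $J/50$ groups, except with probability $e^{-J/5000}$.

*Step 2: variation due to the subjects.* Condition further on all of $B$, with $\|B\|\le\kappa$. By (2.2), $\hat r_g$ has mean $r_g$. For $w$ supported on the current groups, a subject from modality $k$ contributes to $w^\top\nu$ the centered version of

$$n_i^{-1}(w^\top Y)\{X_{(k)}^\top\hat\theta_{(k)}-\mathbb I(k=1)\,c^\top Y\}.$$

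This is a product of sub-Gaussian variables. Its sub-exponential norm is at most $C\|w\|\{\|\hat\theta_{(k)}\|+\mathbb I(k=1)\}/n_i$. These norms are at most $C\|w\|/n_i$, and their squares sum over all subjects to at most $C\|w\|^2/n_i$. The moment generating function bound for sub-exponential variables (Vershynin, 2018, Section 2.7) shows that Lemma S.1 applies to $\nu$ with $N=n_i$. It applies in the same way to row $j$ of $\Delta$, which is conditionally independent of the $\hat r_g$.

Use the lemma with $z_g$ proportional to $\Gamma_{jg}^\top$ for $\nu$, and to $\hat r_g$ for $\Delta$. For large $A_2$, each of the following fails in at most $J/50$ groups, except with probability $e^{-J}$.

- **(P4)** $\|\nu_g\|\le\tau/2$.
- **(P5)** $|\Gamma_{jg}\nu_g|\le C\|\Gamma_{jg}\|/\sqrt{n_i}$.
- **(P6)** $|\Delta_{jg}\hat r_g|\le C\|\hat r_g\|/\sqrt{n_i}$.

Over all coordinates and rounds, the exceptional probabilities total at most $6pTe^{-J/5000}$. This is at most $e^{-L}$ for large $A_1$. From now on we exclude these events.

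*Step 3: contraction.* Suppose that round $i$ does not reject, and fix $j$. At least $J-J/4-6J/50>J/2$ groups satisfy (P1)–(P6) together with $\|\hat r_g\|\le2\tau$. For these groups, (P1) and (P4) give $\|\xi_g\|\le3\tau$. Substitute into (S.2) and use $\tau\ge\sqrt{m/n_i}$. For large $A_3$ we obtain

$$|(\hat G_g)_j-(Mh)_j|\le\lambda+Ca_j\sqrt{p/(sm)} .$$

The median satisfies the same bound. By (S.4), we can therefore write $\hat G=Mh+f_1+f_2$ with

$$\|f_1\|_\infty\le\lambda,\qquad \|f_2\|\le CR\sqrt{p/(sm)}\le\eta R/2 .$$

The vector to be thresholded is $\theta+z-\eta f_1$, where $z=(I-\eta M)h-\eta f_2$. After thresholding, the error in coordinate $j$ is at most $|z_j|$ if $\theta_j=0$, and at most $|z_j|+2\eta\lambda$ otherwise. Its norm is thus at most

$$(1-\eta^2/2)R+2\eta\lambda\sqrt{\kappa s}.$$

Projection does not increase the error and leaves it at most $2\kappa^2$. This completes the induction.

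*Step 4: the final radius.* Since $R\le2\kappa^2$,

$$s\lambda^2\le C\frac{sR^2}{m}+C\frac{sp}{mn_i}\Big(1+\frac p{n_i}\Big)\le C\frac{sR^2}m+C\,i^6\,\frac{sL}{n_*},$$

where we used $w_i\ge1/(4i^2)$. As $m/s$ is large, round $i$ replaces $R$ by at most $\rho R+Ci^3\sqrt{sL/n_*}$, with $\rho=1-\eta^2/4$. The final radius is at most

$$2\kappa^2\rho^T+C\sqrt{sL/n_*}\sum_{i\ge1}i^3\rho^{i-1}.$$

For large $A_1$ we have $\rho^T\le1/n$. Since $n_*\le n$, part (a) follows.

*Step 5: acceptance.* We have $\tau^2\ge A_2^2m/n_i\ge A_2^2q/(Jn)$. Under the condition in part (b), the number of groups with $\|\xi_g\|>\tau$ is at most $L+\kappa J/A_2^2\le2J/50$. Every other group satisfying (P1) and (P4) has $\|\hat r_g\|\le2\tau$. At most $4J/50<J/4$ groups exceed this level, so no round rejects. ∎

### S4. Proof of Theorem 3.4

Let $X_0$ denote one predictor in the second modality, with coordinate vector $e_0$. Fix $0<t\le1/2$. By the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10), there is a set of at least $\exp\{s\log(p/s)/C\}$ vectors $\delta$, supported on the first modality, with $\|\delta\|_0\le s-1$, $\|\delta\|=t$, and pairwise distances at least $t/2$. For each of them, take

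$$\beta_1=e_0+\delta,\qquad \Sigma=I-\delta e_0^\top-e_0\delta^\top .$$

These parameters belong to the stated class. We represent each subject so that $\delta$ affects only the missing predictors and, through them, the responses $Y_2,\dots,Y_q$.

For a subject from the first modality, put $Z=X+e_0\delta^\top X$. Its coordinates are independent, with unit variances except that $\operatorname{Var}(Z_0)=1-t^2$. Also $Y_1=Z_0+\epsilon_1$. Hence the law of $(Z,Y_1)$ depends only on $t$, and

$$X=Z-e_0\,\delta^\top Z.$$

For a subject from the second modality, $(X_0,Y_1)$ has covariance

$$S=\begin{pmatrix}1&1-t^2\\1-t^2&2-t^2\end{pmatrix},$$

and its covariance with $X_{(1)}$ is $(-\delta,0)$. The other predictors are independent of these variables. Given $(X_{(2)},Y_1)$, the vector $X_{(1)}$ is therefore $N(\ell\delta,\ I-\alpha\delta\delta^\top)$, where

$$\ell=-(1,0)S^{-1}(X_0,Y_1)^\top,\qquad \alpha=(S^{-1})_{11}=\operatorname{Var}(\ell)\le2 .$$

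Let $Z_{(2)}=X_{(2)}$, and let $Z_{(1)}$ be an independent standard normal vector. We may then write

$$X=Z+\delta(\ell-\alpha'\delta^\top Z),\qquad \alpha'=\big(1-\sqrt{1-\alpha t^2}\big)/t^2\le2 .$$

Again the law of $(Z,Y_1)$ depends only on $t$.

Stacking the $2n$ subjects, the complete design matrix is

$$\mathbf X_\delta=\mathbf Z+u_1e_0^\top+u_2\delta^\top/t,$$

where the entries of $u_1$ and $u_2$ are centered Gaussian with variances at most $Ct^2$. The observed predictors are entries of $\mathbf Z$. Revealing all of $\mathbf Z$ can only increase the Kullback–Leibler divergence $\mathrm{KL}(\delta,\delta')$ between two data distributions. If we also reveal $B_{-1}=(\beta_2,\dots,\beta_q)$, we obtain

$$\mathrm{KL}(\delta,\delta')\le\tfrac12\mathbb E\|(\mathbf X_\delta-\mathbf X_{\delta'})B_{-1}\|_F^2\le Ct^2nq/p. \tag{S.5}$$

Now suppose that the entries of $B_{-1}$ are $N(0,1/p)$, and do not reveal them. Given $\mathbf Z$ and the first response, the other $q-1$ response columns are independent $N(0,V_\delta)$, with $V_\delta=I+\mathbf X_\delta\mathbf X_\delta^\top/p$. The divergence for one column is at most the symmetrized divergence

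$$\tfrac12\operatorname{tr}\{V_\delta^{-1}(V_\delta-V_{\delta'})V_{\delta'}^{-1}(V_\delta-V_{\delta'})\}\le\tfrac12\|V_\delta-V_{\delta'}\|_F^2 .$$

The matrix $\mathbf X_\delta\mathbf X_\delta^\top-\mathbf Z\mathbf Z^\top$ is a sum of six outer products. In each, one factor is $u_1$ or $u_2$, and the other has $2n$ Gaussian entries of bounded variance. By the Cauchy–Schwarz inequality, its expected squared Frobenius norm is at most $Cn^2t^2$. Thus $\mathrm{KL}(\delta,\delta')\le Ct^2n^2q/p^2$. Together with (S.5), this gives $\mathrm{KL}(\delta,\delta')\le Ct^2n_*$.

In both cases $\mathrm{KL}(\delta,\delta')\le Ct^2N$. Take $t^2$ to be a small constant multiple of $\min\{1,s\log(p/s)/N\}$ and apply Fano's inequality. ∎

### S5. Proofs of Theorem 3.5 and Proposition 3.6

*Proof of Theorem 3.5.* For each $c$ under consideration, condition on the columns of $B$ in its support and apply Theorem 3.3. Part (a) follows from a union bound over $c=e_1,\dots,e_q$.

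For part (b), on $\mathcal E$ every $c\in\mathcal G$ satisfies $\|Bc\|_0\le2(d+1)s\le\kappa s$. For large $C_1$, $|\mathcal G|e^{-L}\le1/(2n)$. We may thus assume that the conclusions of Theorem 3.3 hold on all of $\mathcal G$. In particular,

$$\|\hat\theta(c)-Bc\|\le\varepsilon:=C\sqrt{sL/n_*}\qquad\text{for all }c\in\mathcal A .$$

Round the entries of $\Omega$ toward zero to multiples of $1/n$, and call the result $\Omega^\circ$. Its columns lie in $\mathcal G$, and $\|\Omega^\circ-\Omega\|\le(d+1)/n\le1/(2\kappa)$. Also,

$$\|\Sigma_\epsilon\Omega^\circ e_a-e_a\|^2\le\kappa^2(d+1)/n^2\le\kappa q/n,$$

so every column of $\Omega^\circ$ is accepted. Comparing $\hat B$ with $B$ in (2.4) gives $\|(\hat B-B)\Omega^\circ e_a\|\le2\varepsilon$. Since $\|(\Omega^\circ)^{-1}\|\le2\kappa$, we get $\|\hat B-B\|_F\le4\kappa\varepsilon\sqrt q$.

At least $n/3$ subjects per modality remain for $\bar\Gamma$ and $\bar\Sigma_{YY}$. Condition on $B$ and on the other subjects. The moment generating function bound in Step 2 and a union bound give, except with probability $1/(2n)$,

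$$\|\bar\Sigma_{YY}c-\bar\Gamma^\top\hat\theta(c)-\Sigma_\epsilon c\|_\infty\le\kappa^2\varepsilon+C\sqrt{L/n}\le C\varepsilon\qquad\text{for all }c\in\mathcal A .$$

Put $x=(\hat\Omega-\Omega)e_a$. Comparison with $\Omega^\circ e_a$ in (2.4) yields $\|\Sigma_\epsilon x\|_\infty\le C\varepsilon$. Since $\|x\|_0\le2d+2$,

$$\|x\|^2/\kappa\le x^\top\Sigma_\epsilon x\le C\varepsilon\sqrt{2d+2}\,\|x\| .$$

Hence $\|x\|\le C\varepsilon$, and summing the squares over $a$ finishes the proof. ∎

*Proof of Proposition 3.6.* The variable $(p/m)\|\Gamma_{jg}\|^2$ has mean $\mu_j=\sum_{l\le p}v_l\Sigma_{jl}^2$. This mean is at least $\kappa^{-3}$ for a relevant predictor and at most $\kappa^{-3}/4$ for an irrelevant one. By (S.3), the variance is at most $Cp/(sm)$. Write

$$\hat\Gamma_{jg}\tilde\Gamma_{jg}^\top-\|\Gamma_{jg}\|^2=\Gamma_{jg}(\tilde\Gamma-\Gamma)_{jg}^\top+(\hat\Gamma-\Gamma)_{jg}\tilde\Gamma_{jg}^\top .$$

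Argue as in Steps 1 and 2. On $\{\|B\|\le\kappa\}$, except with total probability $e^{-L}$, for every $j$ each of the following fails in at most $J/50$ groups:

- $(p/m)\|\Gamma_{jg}\|^2$ is within $C\sqrt{p/(sm)}$ of $\mu_j$;
- $\|(\tilde\Gamma-\Gamma)_{jg}\|\le C\sqrt{m/n}$;
- the first term on the right has absolute value at most $C\|\Gamma_{jg}\|/\sqrt n$;
- the second has absolute value at most $C\|\tilde\Gamma_{jg}\|/\sqrt n$.

The median is therefore within $C\sqrt{p/(sm)}+C\sqrt{L/n_*}$ of $\mu_j$. This is less than $\kappa^{-3}/4$ for large $C_0$. ∎
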